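# Two-Sided Asymptotic Gain Estimates and Loss of Input-to-State Stability for Nonlinear Strings With Kelvin-Voigt Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the displacement of a nonlinear string with Kelvin-Voigt and viscous damping is bounded in terms of the amplitude of a disturbance that moves one of its ends. For every stress law $S$ with $S(0)=0$ whose slope has bounded variation and lies between two positive constants, we determine the asymptotic gain up to constant factors, in every $L^q$ spatial norm. The gain is finite if and only if $\int_1^\infty (S(p)+S(-p))^2p^{-3}dp<\infty$, and in that case an Input-to-State Stability estimate holds for the sup norm of the displacement. Otherwise, an arbitrarily small smooth disturbance that converges to zero makes the displacement unbounded, although the response to sinusoids is bounded uniformly in the frequency. For the power laws $S(p)=p+|p|^{m-1}p$, we show that the sup-norm gain is infinite when $1<m<3$ and has no linear bound for any $m>1$.

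## 1. Introduction

The asymptotic gain of a system is the largest long-term response that a disturbance of given amplitude can produce. It is a basic ingredient of Input-to-State Stability (ISS); see [17] and, for Partial Differential Equations (PDEs), [9,12]. For Dirichlet disturbances in nonlinear PDEs, estimates that involve only the amplitude of the disturbance are known mainly in the parabolic case, where maximum principles and truncation arguments apply [10,11,18].

The wave equation with Kelvin-Voigt damping has no maximum principle in general, and its energy estimates involve derivatives of the boundary displacement. Nevertheless, Karafyllis and Krstic [8] obtained a sup-norm estimate without such derivatives for the linear equation, under a restriction on the damping coefficients. Karafyllis, Kontorinaki and Krstic [7] sharpened it, removed the restriction in the $L^2$ norm, and bounded the gains from below by a frequency analysis. For nonlinear stress laws, existence and stability have been studied since [2,4,6,13]. We know of no result that decides whether an estimate without derivatives of the disturbance survives the nonlinearity.

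This paper addresses that question for the system

$$u_{tt}+\mu u_t=\big(S(u_x)+\sigma u_{xt}\big)_x,\qquad t>0,\ 0<x<1,\tag{1}$$

$$u(t,0)=d(t),\qquad u(t,1)=0,\tag{2}$$

with arbitrary $\sigma>0$ and $\mu\ge0$. The linear string is the case $S(p)=p$. When $S(0)=0$ and $S'$ has bounded variation and lies between two positive constants, we prove the following.

- For disturbances with $|d|\le r$ and $|\dot d|\le\Omega r$, where $1\le\Omega\le\infty$, the asymptotic gain in every $L^q$ norm is bounded above and below by constant multiples of
$$\Gamma(r,\Omega):=r+r\left(\int_r^{r\sqrt\Omega}\frac{(S(p)+S(-p))^2}{p^3}\,dp\right)^{1/2}\tag{3}$$
(Theorems 2.2 and 2.3).
- An ISS estimate for the displacement in terms of $\sup|d|$ holds if and only if
$$\int_1^\infty\frac{(S(p)+S(-p))^2}{p^3}\,dp<\infty.\tag{4}$$
When (4) fails, arbitrarily small disturbances produce unbounded displacements (Corollary 2.4).
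- Sinusoidal inputs always exhibit a finite linear gain, so frequency analysis cannot detect this instability (Theorem 2.5).

Thus every odd law in this class has a linear gain, while *any difference between the limiting moduli in tension and in compression makes the gain infinite*. Outside this class oddness is not enough: the law $S(p)=p+|p|^{m-1}p$ has infinite sup-norm gain for $1<m<3$ (Theorem 3.2).

The mechanism is as follows. An oscillation of frequency $4^j$ and amplitude $\varepsilon_j$ is confined to a viscous layer of width $2^{-j}$. An asymmetric law turns it into a static displacement proportional to $\varepsilon_j$. The displacements of different layers add up, whereas a bound on $d$ restricts only $\sum\varepsilon_j^2$.

Rectification is a familiar effect in nonlinear acoustics [3,14], as is drift caused by two harmonics [1]. To combine many frequencies in a bounded signal we use the complex Riesz products of Salem and Zygmund [15]. Pointwise strain bounds come from the transformation of Andrews and Pego [2,13], and the comparison with the heat equation follows [7,8]. Condition (4) resembles the square-Dini condition in the theory of elliptic measure [5]. The new step is a decomposition of the solution (Lemma 4.2) that isolates the rectified displacement and yields both the upper and the lower bound.

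Section 2 states the results for laws of linear growth, and Section 3 those for power laws. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

**Notation.**

* $u[t]$ is the profile $x\mapsto u(t,x)$, and $\|\cdot\|_q$ is the spatial $L^q$ norm.
* $p^\pm=\max(\pm p,0)$, and $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$.
* $\langle g\rangle$ is the mean of a $2\pi$-periodic function. Trigonometric polynomials have period $2\pi$.

## 2. Asymptotic Gains for Stress Laws of Linear Growth

*2.1. Background*

A *disturbance* is a continuous, piecewise $C^2$ function $d:[0,\infty)\to\mathbb R$. The initial data $u[0]=u_0\in H^1(0,1)$ and $u_t[0]=u_1\in L^2(0,1)$ always satisfy $u_0(0)=d(0)$ and $u_0(1)=0$. A *solution* satisfies (1) in the sense of distributions, satisfies (2), and has $u\in H^1(0,T;H^1)$ and $u_t\in C([0,T];L^2)$ for every $T>0$.

**Proposition 2.1:** *If $S$ is globally Lipschitz, there is a unique solution for all such data. For fixed $d$, the state $(u[t],u_t[t])\in H^1\times L^2$ depends continuously on $(u_0,u_1)$.*

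**Proof:** Suppose that $d\in C^2([0,T])$. Given $\psi\in L^2(0,T;H_0^1)$, put $u=u_0+(1-x)(d-d(0))+\int_0^t\psi$. Let $\tilde\psi$ solve
$$\tilde\psi_t+\mu\tilde\psi-\sigma\tilde\psi_{xx}=(S(u_x))_x-(1-x)(\ddot d+\mu\dot d)$$
with zero boundary values and $\tilde\psi[0]=u_1-(1-x)\dot d(0)$. By the energy estimate for the heat equation, $\psi\mapsto\tilde\psi$ has Lipschitz constant at most $T\,\mathrm{Lip}(S)/\sigma$. The contraction principle, applied on successive intervals, gives all assertions. ◁

For $r>0$ and $\Omega\in[1,\infty]$, let $\mathcal D(r,\Omega)$ be the set of disturbances with $|d|\le r$ and $|\dot d|\le\Omega r$. For $q\in[1,\infty]$ define
$$\gamma_q(r,\Omega):=\sup\Big\{\limsup_{t\to\infty}\|u[t]\|_q:\ u\text{ is a solution with }d\in\mathcal D(r,\Omega)\Big\}.\tag{5}$$
The *asymptotic gain function* is $\gamma_q(r):=\gamma_q(r,\infty)$.

*2.2. Upper and Lower Bounds*

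We use the following assumption.

**(H)** *$S$ is Lipschitz, $S(0)=0$, $0<a\le S'\le b$, and the total variation of $S'$ on $\mathbb R$ is at most $V<\infty$.*

The last requirement holds, for instance, when $S'$ is bounded and has finitely many intervals of monotonicity. In the results that assume (H), and in their proofs, the positive constants $c,C,\kappa$ depend only on $\sigma,\mu,a,b,V$.

**Theorem 2.2:** *Let $\sigma>0$, $\mu\ge0$, and assume (H). For all $r>0$, $\Omega\in[1,\infty]$ and $d\in\mathcal D(r,\Omega)$, every solution of (1), (2) satisfies*
$$\|u[t]\|_\infty\le Ce^{-\kappa t}\big(\|u_0'\|_2+\|u_1\|_2\big)+C\,\Gamma(r,\Omega),\qquad t\ge0.\tag{6}$$

Periodic inputs attain this bound up to a constant, even in the $L^1$ norm and at all large times.

**Theorem 2.3:** *Let $\sigma>0$, $\mu\ge0$, and assume (H). For all $r>0$ and $\Omega\in[1,\infty)$ there is a trigonometric polynomial $d\in\mathcal D(r,\Omega)$ for which every solution of (1), (2) satisfies*
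$$\liminf_{t\to\infty}\|u[t]\|_1\ge c\,\Gamma(r,\Omega).\tag{7}$$

Combining the two theorems, and letting $\Omega\to\infty$ in the second, we obtain
$$c\,\Gamma(r,\Omega)\le\gamma_q(r,\Omega)\le C\,\Gamma(r,\Omega)\qquad\text{for all }r>0\text{ and }q,\Omega\in[1,\infty].\tag{8}$$

**Corollary 2.4:** *Let $\sigma>0$, $\mu\ge0$, and assume (H). The following are equivalent.*

*(a) Condition (4) holds.*

*(b) There is a continuous increasing function $\tilde\gamma$ with $\tilde\gamma(0)=0$ such that, for every bounded disturbance and every solution,*
$$\|u[t]\|_\infty\le Ce^{-\kappa t}\big(\|u_0'\|_2+\|u_1\|_2\big)+\tilde\gamma\big(\sup|d|\big),\qquad t\ge0.$$

*(c) $\gamma_1(r)<\infty$ for some $r>0$.*

*The function $\tilde\gamma$ can be taken linear if and only if the integral in (4) converges over $(0,\infty)$. If (4) fails, then for every $r>0$ there is $d\in C^\infty$ with $|d|\le r$ and $d(t)\to0$ for which the solution starting from rest satisfies $\limsup_{t\to\infty}\|u[t]\|_1=\infty$.*

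We call (b) an ISS estimate for the displacement. Strictly speaking it is an input-to-output estimate, since it does not bound the velocity.

*2.3. Frequency Analysis*

The lower bounds in [7] come from sinusoidal inputs. The next result holds whether or not (4) does, so for nonlinear strings that method can miss the gain by an infinite factor.

**Theorem 2.5:** *Let $\sigma>0$, $\mu\ge0$, and assume (H). If $d(t)=\sum_{j=1}^nA_j\sin(\omega_jt+\vartheta_j)$, with arbitrary real frequencies and phases, then every solution satisfies*
$$\limsup_{t\to\infty}\|u[t]\|_\infty\le C\sum_{j=1}^n|A_j|.$$

## 3. Asymptotic Gain for Power Laws

We now consider
$$S(p)=p+|p|^{m-1}p,\qquad m>1.\tag{9}$$
Here we also require of a solution that $u_0'\in L^\infty$ and that $u_x$ be bounded on bounded time intervals. The gains are defined by (5) within this class.

**Proposition 3.1:** *Let $\sigma>0$, $\mu\ge0$, and let $S$ be given by (9). For all data with $u_0'\in L^\infty$ there is a unique global solution. For fixed $d$ and $t$, the profile $u[t]\in H^1$ depends continuously on $(u_0,u_1)\in W^{1,\infty}\times L^2$. If $d\equiv0$, then $\|u_x[t]\|_\infty+\|u_t[t]\|_2\to0$.*

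**Theorem 3.2:** *Let $\sigma>0$, $\mu\ge0$, and let $S$ be given by (9). If $1<m<3$, then $\gamma_\infty(r)=\infty$ for every $r>0$. If $m\ge3$, then $\gamma_\infty(r)/r\to\infty$ as $r\to0^+$.*

## 4. Proofs of Main Results

We first show that, at strains of order $r/x$, the law $S$ may be replaced by one with two slopes, with an error that is integrable in $x$. For $r>0$ and $0<x\le1$, set
$$\lambda(x):=\frac{S(r/x)-S(-r/x)}{2r/x},\qquad \eta(x):=\frac{S(r/x)+S(-r/x)}{2r/x}.$$
These functions are locally Lipschitz, and $\lambda\pm\eta\in[a,b]$ under (H). The substitution $p=r/x$ gives
$$\Gamma(r,\Omega)=r+2r\Big(\int_{\Omega^{-1/2}}^1\eta^2(x)\frac{dx}x\Big)^{1/2}.\tag{10}$$

**Lemma 4.1:** *Under (H), $\lambda$ and $\eta$ have total variation at most $V$. For $K\ge1$, the function*
$$\theta(x):=\max_{|p|\le Kr/x}\big|S(p)-\lambda(x)p-\eta(x)|p|\big|$$
*satisfies $\int_0^1\theta\,dx\le K^2Vr$.*

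**Proof:** For $p\ge0$ we have $S(p)=S'(0+)p+\int_{(0,\infty)}(p-s)^+dS'(s)$. Hence
$$(\lambda+\eta)(x)=S'(0+)+\int_{(0,\infty)}(1-sx/r)^+dS'(s),$$
and the variation of $\lambda+\eta$ is at most that of $S'$ on $(0,\infty)$. Moreover,
$$S(p)-(\lambda+\eta)p=\int_{(0,\infty)}\big(p\min(1,sx/r)-\min(p,s)\big)\,dS'(s).$$
For $0\le p\le Kr/x$, the integrand has modulus at most $Ks$, and it vanishes unless $x<Kr/s$. This bound integrates in $x$ to at most $K^2r$. The same argument applies to $p\le0$ and $\lambda-\eta$. ◁

Next we introduce the viscous part of the solution. Let $|d|\le r$, and extend $d$ to $t<0$ by the constant $d(0)$. When $d$ is a finite sum of sinusoids, we may instead extend it by its formula. For $x>0$ put
$$v(t,x):=\int_0^\infty \mathcal K(s,x)\,d(t-s)\,ds,\qquad \mathcal K(s,x):=\frac{x\,e^{-x^2/(4\sigma s)}}{\sqrt{4\pi\sigma s^3}}.$$
Then $v_t=\sigma v_{xx}$ and $v(t,0)=d(t)$. The kernel has integral 1 and satisfies $|\mathcal K_x|\le Cs^{-3/2}e^{-x^2/(8\sigma s)}$. All $s$-derivatives of $\mathcal K(s,1)$ are integrable. Therefore $v(\cdot,1)$ is smooth and
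$$|v|\le r,\qquad |v_x|\le Cr/x,\qquad |v_t(t,1)|\le Cr.\tag{11}$$

The input $e^{i\omega t}$ produces $v=\exp(i\omega t-x\sqrt{i\omega/\sigma})$. Its contribution to $v_x$ has modulus
$$\sqrt{|\omega|/\sigma}\,\exp\big(-x\sqrt{|\omega|/(2\sigma)}\big).\tag{12}$$

For the constant extension we have $v_x[0]=v_t[0]=0$ and
$$v_x(t,x)=-\int_0^t(\pi\sigma s)^{-1/2}e^{-x^2/(4\sigma s)}\dot d(t-s)\,ds.$$
This kernel is square integrable on $(0,T)\times(0,1)$, and so is $v_{xt}$. Thus, for either extension, $v$ has the regularity required of a solution in Section 2.1.

Define the *layer strain* $w:=v_x+z$ by solving, for each $x$,
$$\sigma z_t=-S(v_x+z),\qquad z[0]=u_0'-v_x[0].\tag{13}$$

Let $\kappa>0$ be a small constant, fixed in the next proof, and put
$$k(t):=e^{-2\kappa t},\qquad \mathcal N_t(g):=\big((k*g^2)(t)\big)^{1/2}.$$
Direct computation and the inequalities of Cauchy-Schwarz and Young give
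$$\mathcal N_t(1)\le C,\qquad \mathcal N_t(k)\le Ce^{-\kappa t},\qquad |(k*g)(t)|+\mathcal N_t(k*g)\le C\mathcal N_t(g).\tag{14}$$
Finally, set
$$J:=\|u_0'\|_2+\|u_1\|_2+\|v_x[0]\|_2+\|v_t[0]\|_2,$$
$$B(t):=\int_0^1|\eta|\,|v_x|\,dx,\qquad \Lambda(t):=r+e^{-\kappa t}J+\mathcal N_t(B),$$
$$D(t,x):=\frac1\sigma\int_0^t\!\!\int_0^xe^{-\lambda(\xi)(t-s)/\sigma}\,\eta(\xi)\,|w(s,\xi)|\,d\xi\,ds.$$

**Lemma 4.2:** *Under (H), for all $t\ge0$ and $x\in[0,1]$,*
$$|D(t,x)|\le C\Lambda(t),\qquad |u(t,x)+D(t,x)|\le C\big(r+e^{-\kappa t}J+\sqrt x\,\Lambda(t)\big).\tag{15}$$
*In particular, $\|u[t]\|_\infty\le C\Lambda(t)$.*

**Proof:** We take $4\kappa=\min(a/\sigma,\sigma,c_0)$, where $c_0=c_0(\sigma,\mu,a,b)$ is the constant in (21) below.

*Step 1: the displacement across the layer.* Writing $S(w)=\alpha w$ with $\alpha\in[a,b]$ in (13), we get
$$|w|\le|v_x|+\tfrac b\sigma\,k*|v_x|+k\,|z[0]|\le \frac{Kr}x+k\,|z[0]|\tag{16}$$
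for a constant $K\ge1$. By Lemma 4.1, the error $\phi:=S(w)-\lambda w-\eta|w|$ satisfies $|\phi|\le\theta+2bk|z[0]|$. Hence $\|\phi[t]\|_1\le C(r+k(t)J)$. Equation (13) gives
$$z=e^{-\lambda t/\sigma}z[0]-\frac1\sigma\int_0^te^{-\lambda(t-s)/\sigma}\big(\lambda v_x+\eta|w|+\phi\big)(s)\,ds.\tag{17}$$

For $\chi$ of bounded variation, integration by parts gives
$$\Big|\int_0^x\chi v_x\,d\xi\Big|\le r\big(2\sup|\chi|+\operatorname{Var}\chi\big).$$
For $\chi=\lambda^je^{-\lambda s/\sigma}$ with $j=1,2$, the right side is at most $Cr(1+s)e^{-as/\sigma}$.

Let $Z:=\int_0^xz\,d\xi$ and $B_w:=\int_0^1|\eta||w|\,dx$. Integrating (17) over $(0,x)$ against $1$ and against $\lambda$, we obtain
$$|Z+D|\le C(r+kJ),\qquad \Big|\int_0^x\lambda z\,d\xi\Big|\le C(r+kJ+k*B_w).\tag{18}$$
By (14) and (16), $\mathcal N_t(B_w)\le C\Lambda(t)$. Therefore $|D|\le Ck*B_w\le C\Lambda$, which is the first claim. Since
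$$\sigma Z_t=-\int_0^x(\lambda z+\lambda v_x+\eta|w|+\phi)\,d\xi,$$
we also have
$$\|Z[t]\|_\infty+\mathcal N_t\big(\|Z\|_\infty+\|Z_t\|_\infty\big)\le C\Lambda(t).\tag{19}$$

*Step 2: correction for the boundary values and for inertia.* Put
$$\beta(t):=v(t,1)+Z(t,1),\qquad Y:=Z-x\beta,\qquad f:=-(Y_t+\mu Y+\mu v).$$
By (11) and (19), $|\beta(t)|+\mathcal N_t(\beta)+\mathcal N_t(\|f\|_2)\le C\Lambda(t)$.

Let $\rho$ solve $\rho_t+\mu\rho=\sigma\rho_{xx}+f$ with zero initial and boundary values. Testing with $-\rho_{xx}$ gives
$$\frac{d}{dt}\|\rho_x\|_2^2+\sigma\|\rho_{xx}\|_2^2\le\frac1\sigma\|f\|_2^2.$$
Since $\|\rho_x\|_2\le\|\rho_x\|_\infty\le\|\rho_{xx}\|_2$, the function $h:=\rho_x-\beta$ satisfies
$$\|\rho_x[t]\|_2+\mathcal N_t(\|h\|_\infty)\le C\Lambda(t).$$

Because $S$ is Lipschitz and $v_{xt}\in L^2_{loc}(L^2)$, we have $z\in H^2_{loc}(L^2)$. Thus $f\in H^1_{loc}(L^2)$ and $\rho_t\in C(L^2)\cap L^2_{loc}(H_0^1)$. The remainder
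$$y:=u-v-Y-\rho$$
therefore has the regularity of a solution. It vanishes at both ends and at $t=0$, and $y_t[0]=u_1+\mu u_0-v_t[0]$.

By construction, $(\partial_t+\mu)(v+Y+\rho)=\sigma(v+\rho)_{xx}$ and $u_x=w+h+y_x$. With (1) and (13), this gives
$$y_{tt}+\mu y_t=(F+\sigma y_{xt})_x,\qquad F:=S(w+h+y_x)-S(w).\tag{20}$$

*Step 3: energy estimate.* Let $W(p):=\int_0^pS$, $R:=F-S(y_x)$, and
$$E:=\int_0^1\Big(\tfrac12y_t^2+W(y_x)+\delta\big(yy_t+\tfrac\sigma2y_x^2+\tfrac\mu2y^2\big)\Big)dx.$$
Testing (20) with $y_t+\delta y$ yields
$$\dot E=-\sigma\|y_{xt}\|_2^2+(\delta-\mu)\|y_t\|_2^2-\delta\int_0^1S(y_x)y_x\,dx-\int_0^1R\,(y_{xt}+\delta y_x)\,dx.$$
For a small fixed $\delta>0$, Poincaré's inequality shows that $E$ is comparable to $\|y_t\|_2^2+\|y_x\|_2^2$ and that
$$\dot E\le-c_0E+C\|R\|_2^2,\qquad E(0)\le CJ^2.\tag{21}$$

Monotonicity of $S$ gives $|S(p+p')-S(p)-S(p')|\le b\min(|p|,|p'|)$. Hence $|R|\le b|h|+b\min(|w|,|y_x|)$. We use (16) and the identity $\int_0^\infty\min(Kr/x,M)^2dx=2KrM$ to get
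$$\|R\|_2^2\le C\big(\|h\|_\infty^2+k^2J^2+r\|y_x\|_\infty\big).\tag{22}$$
The last term is only linear in $y$. This is why no condition on the damping coefficients is needed.

*Step 4: pointwise bound for $y_x$.* Let $P[t]$ be the primitive of $(y_t+\mu y)[t]$ with mean zero, so that $\|P\|_\infty\le C\sqrt E$. By (20), $P_t=F+\sigma y_{xt}-\int_0^1F\,dx$. Write $F=\alpha(h+y_x)$ with a new $\alpha(t,x)\in[a,b]$. For almost every $x$, the function $Q:=\sigma y_x-P$ solves
$$Q_t+\frac\alpha\sigma Q=-\alpha h-\frac\alpha\sigma P+\int_0^1F\,dx,\qquad Q[0]=-P[0].$$
Thus $\|Q\|_\infty\le CkJ+Ck*(\|h\|_\infty+\sqrt E)$, and so
$$\mathcal N_t(\|y_x\|_\infty)\le C\Lambda(t)+C\mathcal N_t(\sqrt E).\tag{23}$$

*Step 5: conclusion.* Multiply (21) at time $s$ by $k(t-s)$ and integrate over $(0,t)$. By (22), (23) and $r\le\Lambda$,
$$E(t)+2\kappa\,\mathcal N_t(\sqrt E)^2\le C\Lambda(t)^2+C\Lambda(t)\,\mathcal N_t(\sqrt E).$$
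Young's inequality gives $E(t)\le C\Lambda(t)^2$. Consequently,
$$|u-Z|\le|v|+x|\beta|+\sqrt x\,\big(\|\rho_x\|_2+\|y_x\|_2\big)\le r+C\sqrt x\,\Lambda.$$
Together with (18), this proves (15). ◁

**Proof of Theorem 2.2:** We use the constant extension of $d$, so that $J=\|u_0'\|_2+\|u_1\|_2$. By Lemma 4.2, it suffices to show that $\mathcal N_t(B)\le C\Gamma(r,\Omega)$.

If $\Omega<\infty$, then $\int_0^\infty\mathcal K_x\,ds=0$ gives
$$|v_x|\le Cr\int_0^\infty s^{-3/2}\min(2,\Omega s)\,ds\le Cr\sqrt\Omega.$$
Hence the interval $(0,\Omega^{-1/2})$ contributes at most $Cr$ to $B$. For every $\Omega\in[1,\infty]$ we therefore have
$$B\le Cr+\Big(\int_{\Omega^{-1/2}}^1\eta^2\frac{dx}x\Big)^{1/2}\|\sqrt x\,v_x\|_2.$$
Testing the heat equation with $xv$ gives
$$\frac12\frac d{dt}\int_0^1xv^2dx+\sigma\|\sqrt x\,v_x\|_2^2=\sigma(vv_x)(t,1)+\frac\sigma2\big(d^2(t)-v^2(t,1)\big)\le Cr^2.$$
Since $|v|\le r$, integration against $k(t-s)$ yields $\mathcal N_t(\|\sqrt x\,v_x\|_2)\le Cr$. The claim now follows from (10). ◁

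**Proof of Theorem 2.3:** Let $N$ be the integer part of $\log_4\Omega$, and put
$$\eta_j:=\eta(2^{-j}),\qquad H:=\Big(\sum_{j=1}^N(\eta_j^+)^2\Big)^{1/2}.$$
Replacing $u$, $d$, $S(p)$ by $-u$, $-d$, $-S(-p)$ changes the sign of $\eta$. We may therefore assume that $2H^2\ge\sum_{j=1}^N\eta_j^2$. The oscillations of $\eta$ on the intervals $I_j=[2^{-j},2^{1-j}]$ sum to at most $V$, so (10) gives
$$\Gamma(r,\Omega)\le Cr(1+H).\tag{24}$$

For $d\equiv r$, every solution converges uniformly to $r(1-x)$. To see this, apply Theorem 2.2 to $u-r(1-x)$, with the law $S(p-r)-S(-r)$, with $\Omega=1$, and with an arbitrarily small amplitude bound. This proves (7) when $H$ is below any fixed constant. We may thus assume that $H$ is large.

*Step 1: the input.* Put $\varepsilon_j:=\eta_j^+/H$, so that $\sum\varepsilon_j^2=1$ and $\sum\varepsilon_j\eta_j=H$. Define
$$\Pi_j(t):=\prod_{l=1}^j\big(1+i\varepsilon_l\sin(4^lt)\big),\qquad d:=\frac r3\operatorname{Im}\Pi_N.$$
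Every subproduct has modulus at most $e^{1/2}<2$. Hence $|d|\le r$ and $|\dot d|\le\frac{2r}3\sum_{j\le N}4^j\le r\Omega$. Moreover,
$$d=\sum_{j=1}^Nd_j,\qquad d_j:=\frac r3\,\varepsilon_j\sin(4^jt)\operatorname{Re}\Pi_{j-1}.$$
We have $|d_j|\le r\varepsilon_j$, and the frequencies $n$ of $d_j$ satisfy $\frac23 4^j<|n|<\frac43 4^j$. Since $\langle\Pi_{j-1}\rangle=1$, the Fourier coefficient of $d$ at $4^j$ has modulus $r\varepsilon_j/6$.

We extend $d$ periodically, so that $v$ is periodic. Below, $o(1)$ tends to zero as $t\to\infty$, uniformly in $x$.

*Step 2: upper bounds.* By (12) and Parseval's identity for each $d_j$,
$$A(x):=\langle v_x^2(\cdot,x)\rangle^{1/2}\le Cr\sum_j\varepsilon_j2^je^{-c2^jx}.$$
Let $\delta_j:=\int_0^1|\eta-\eta_j|\,2^je^{-c2^jx}dx$. We bound $|\eta(x)-\eta_j|$ by the integral of $|\eta'|$ between $x$ and $2^{-j}$. Fubini's theorem then gives
$$\sum_j\delta_j\le\int_0^1|\eta'(\xi)|\Big(\sum_{2^j\xi\le1}2^j\xi+\sum_{2^j\xi>1}c^{-1}e^{-c2^j\xi}\Big)d\xi\le C.$$
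If $\varepsilon_j\neq0$, then $\eta_j>0$, so $|\eta|\le\eta_j+|\eta-\eta_j|$ and $\eta^-\le|\eta-\eta_j|$. Therefore
$$\int_0^1|\eta|A\,dx\le Cr(H+1),\qquad\int_0^1\eta^-A\,dx\le Cr.\tag{25}$$

Periodicity gives $\mathcal N_t(v_x(\cdot,x))\le CA(x)$. By Minkowski's inequality and (25), $\Lambda(t)\le CrH+o(1)$. By (14) and (16), $k*|w|\le CA+tk|z[0]|$. Hence the contribution of $\eta^-$ to $D(t,1)$ has modulus at most $Cr+o(1)$.

*Step 3: lower bound.* Let $t\ge2\pi$ and $x\in I_j$. For $s\in[t-2\pi,t]$, equation (13) gives
$$|z(s,x)-z(t,x)|\le\frac b\sigma\int_{t-2\pi}^t|w(s',x)|\,ds'.$$
Since $v_x=w-z$, it follows from (12) that
$$cr\varepsilon_j2^j\le\Big|\int_{t-2\pi}^tv_x\,e^{-i4^js}ds\Big|\le\Big(1+\frac{2\pi b}\sigma\Big)\int_{t-2\pi}^t|w|\,ds.$$
The contribution of $\eta^+$ to $D(t,1)$ is thus at least
$$cr\sum_j\varepsilon_j\min_{I_j}\eta^+\ge cr(H-V).$$

By (16), $|D(t,1)-D(t,x)|\le Cr\ln(1/x)+o(1)$. Lemma 4.2 now gives constants $c_1,C_1>0$ such that
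$$-u(t,x)\ge(c_1-C_1\sqrt x)\,rH-Cr\big(1+\ln(1/x)\big)-o(1).$$
Integrate over a fixed interval $(0,x_0)$ with $C_1\sqrt{x_0}\le c_1/2$. We obtain $\liminf\|u[t]\|_1\ge crH-Cr$. For large $H$, this and (24) give (7). ◁

**Proof of Corollary 2.4:** We have $|S(p)+S(-p)|\le b|p|$. Under (4), $\Gamma(r,\infty)$ is therefore bounded by a multiple of $r+\sqrt r$, and (b) follows from Theorem 2.2. Clearly (b) implies (c). Estimate (8) shows that (c) implies (a). Together with (6), it also gives the assertion on linear gains.

Suppose that (4) fails. For each $n\ge1$, Theorem 2.3 provides a trigonometric polynomial $d^{(n)}$ with $|d^{(n)}|\le r/n$ for which every solution has $\liminf\|u[t]\|_1>n$. Start from rest with $d^{(0)}=0$. Pass from $d^{(n-1)}$ to $d^{(n)}$ by a smooth convex combination during one period, and keep $d^{(n)}$ for a whole number of periods, until $\|u[t]\|_1>n$. Repeating this for all $n$ gives the required disturbance. ◁

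**Proof of Theorem 2.5:** Take any $r>\sum|A_j|$ and extend $d$ by its formula. The integral of (12) over $x>0$ is at most $\sqrt2$, so $B\le\sqrt2\,br$. Lemma 4.2 gives $\limsup\|u[t]\|_\infty\le Cr$. ◁

From now on $S$ is given by (9), and constants may also depend on $m$ and on the trigonometric polynomials that are held fixed.

**Proof of Proposition 3.1:** Apply Proposition 2.1 to $S_n:=\max(-n,\min(S,n))$. Its primitive $W_n(p)=\int_0^pS_n$ satisfies $|S_n|\le C(1+W_n)$, uniformly in $n$. With $y=u-(1-x)d$, on each interval where $d$ is $C^2$,
$$\frac d{dt}\int_0^1\Big(\tfrac12y_t^2+W_n(u_x)\Big)dx\le-\dot d\int_0^1S_n(u_x)\,dx-(\ddot d+\mu\dot d)\int_0^1(1-x)y_t\,dx.$$
Gronwall's lemma bounds $\|u_t\|_2$ and $\|S_n(u_x)\|_1$ on $[0,T]$, independently of $n$.

Let $P$ be the mean-zero primitive of $u_t+\mu u$, and let $Q=\sigma u_x-P$. Then
$$Q_t=-S_n\big((Q+P)/\sigma\big)+\int_0^1S_n(u_x)\,dx-\sigma\dot d.\tag{26}$$
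The first term on the right has the sign of $-Q$ whenever $|Q|>|P|$. Hence $u_x$ is bounded on $[0,T]$, uniformly in $n$ and for bounded initial data in $W^{1,\infty}\times L^2$. The truncation is inactive for large $n$, and Proposition 2.1 gives existence, uniqueness and continuous dependence.

If $d\equiv0$, use the functional $E$ of Lemma 4.2 with $y=u$ and $R=0$. Since $pS(p)\ge W(p)\ge p^2/2$, it decays exponentially. Thus $\|u_t\|_2$, $\|P\|_\infty$ and $\|S(u_x)\|_1$ tend to zero. By (26),
$$|Q|_t\le-(|Q|-|P|)/\sigma+\|S(u_x)\|_1\qquad\text{when }|Q|>|P|.$$
It follows that $\|Q\|_\infty\to0$, and so $\|u_x\|_\infty\to0$. ◁

We next define the displacement that a power law produces from a fast periodic input. Let $\Psi(p):=|p|^{m-1}p$. For a bounded real random variable $X$, let $\mathcal M(X)$ be the unique number $\zeta$ with $\mathbb E\,\Psi(X+\zeta)=0$. Since $\Psi$ is odd, homogeneous and strictly increasing,
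$$\mathcal M(sX)=s\mathcal M(X)\quad(s\in\mathbb R),\qquad|\mathcal M(X)-\mathcal M(X')|\le\sup|X-X'|.\tag{27}$$
Also, $\mathcal M$ is continuous under uniformly bounded convergence in distribution.

For a real trigonometric polynomial $g=\sum_{n\ne0}\hat g_ne^{in\tau}$, put $\nu_n:=\sqrt{in/\sigma}$ with $\operatorname{Re}\nu_n>0$, and
$$G_g(\tau,\xi):=-\sum_{n\neq0}\hat g_n\nu_ne^{in\tau-\nu_n\xi},\qquad\Delta(g):=\int_0^\infty\mathcal M\big(G_g(\cdot,\xi)\big)\,d\xi.$$
Here $\tau$ is uniformly distributed over a period.

**Lemma 4.3:** *For $m>1$, the functional $\Delta$ is unbounded above on the real trigonometric polynomials with $\langle g\rangle=0$ and $|g|\le1$.*

**Proof:** *Step 1: one layer.* Let $\varphi(\tau):=\frac12\big(\cos\tau+\delta\cos(2\tau+\pi/4)\big)$. With $\nu=(2\sigma)^{-1/2}$ and $\tau'=\tau+\pi/4-\nu\xi$,
$$G_\varphi=-\frac{\nu e^{-\nu\xi}}{\sqrt2}\Big(\cos\tau'+\sqrt2\,\delta\,e^{-(\sqrt2-1)\nu\xi}\cos\big(2\tau'+(2-\sqrt2)\nu\xi\big)\Big).$$
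We have
$$\frac{\langle|\cos\tau|^{m-1}\cos2\tau\rangle}{\langle|\cos\tau|^{m-1}\rangle}=\frac{m-1}{m+1}.$$
Since $\Psi\in C^1$, the implicit function theorem gives, uniformly in $\vartheta$,
$$\mathcal M\big(\cos\tau+s\cos(2\tau+\vartheta)\big)=-\frac{m-1}{m+1}\,s\cos\vartheta+o(s).$$
Consequently,
$$\Delta(\varphi)=\delta\,\frac{m-1}{m+1}\int_0^\infty e^{-\sqrt2\xi}\cos\big((2-\sqrt2)\xi\big)\,d\xi+o(\delta).$$
The integral is positive. Fix a small $\delta\in(0,1)$, so that $|\varphi|\le1$ and $\Delta(\varphi)>0$.

*Step 2: adding a thinner layer.* For real trigonometric polynomials $g$ and $\alpha$ with $\langle g\rangle=0$, we claim that
$$\lim_{n\to\infty}\Delta\big(g+\alpha\,\varphi(n\,\cdot)\big)=\Delta(g)+\tilde\Delta(\alpha),\tag{28}$$
where
$$\tilde\Delta(\alpha):=\int_0^\infty\mathcal M\big(\alpha(\tau)G_\varphi(\tau',\xi)\big)\,d\xi$$
and $\tau,\tau'$ are now independent and uniformly distributed.

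Let $G^{(n)}:=G_{\alpha\varphi(n\cdot)}$. For large $n$, the definition of $G$ gives $|G^{(n)}|\le C\sqrt n\,e^{-c\sqrt n\xi}$. For fixed $\xi$, it also gives
$$n^{-1/2}G^{(n)}(\tau,\xi/\sqrt n)-\alpha(\tau)G_\varphi(n\tau,\xi)\to0\quad\text{uniformly in }\tau.$$
By (27), we may drop $G^{(n)}$ on $\xi>n^{-1/4}$ and $G_g$ on $\xi<n^{-1/4}$, with a total error that tends to zero. The first range then contributes $\Delta(g)$ in the limit. In the second range we rescale $\xi$ by $\sqrt n$. The pair $(\tau,n\tau)$ becomes equidistributed on the torus, so dominated convergence gives $\tilde\Delta(\alpha)$. This proves (28).

Since $\tilde\Delta(1)=\Delta(\varphi)$, dominated convergence also provides $\delta_0\in(0,1]$ such that
$$\tilde\Delta(\alpha)>\tfrac12\Delta(\varphi)\qquad\text{whenever }|\alpha|\le2\text{ and }\langle(\alpha-1)^2\rangle\le4\delta_0^2.$$

*Step 3: many layers.* Given $N$, put $s:=\delta_0/\sqrt N$ and $\Pi_0:=1$. For $1\le j\le N$ define
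$$\Pi_j:=\Pi_{j-1}\big(1+is\varphi(n_j\tau)\big),\qquad g_j:=\tfrac12\operatorname{Im}\Pi_j,$$
where $n_j>2\deg\Pi_{j-1}$ is an integer. Then $|\Pi_j|<2$, and the increments $\Pi_j-\Pi_{j-1}$ are orthogonal with mean zero. Hence $|g_j|\le1$, $\langle g_j\rangle=0$ and $\langle|\Pi_j-1|^2\rangle\le4\delta_0^2$.

With $g_0=0$, we have $g_j=g_{j-1}+\frac s2(\operatorname{Re}\Pi_{j-1})\varphi(n_j\tau)$. By (28), each $n_j$ can be chosen so large that $\Delta(g_j)\ge\Delta(g_{j-1})+s\Delta(\varphi)/4$. Thus $\Delta(g_N)\ge\delta_0\sqrt N\,\Delta(\varphi)/4$. ◁

**Proof of Theorem 3.2:** Fix a real trigonometric polynomial $g$ with $\langle g\rangle=0$ and $|g|\le1$. After a translation, which leaves $\Delta(g)$ unchanged, we may assume that $g(0)=0$. For $A\ge1$ put
$$\ell:=r/A,\qquad\varepsilon:=\ell^2A^{m-1}=r^2A^{m-3},\qquad d(t):=r\,g(t/\ell^2).$$
We first show that the solution starting from rest satisfies
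$$\liminf_{A\to\infty,\ \varepsilon\to0}\ \frac1r\sup_{t\ge0}\|u[t]\|_\infty\ge\Delta(g)-1.\tag{29}$$
Note that $\ell^2\le\varepsilon\to0$. The function $U(\tau,\xi):=u(\ell^2\tau,\ell\xi)/r$ solves
$$U_{\tau\tau}+\mu\ell^2U_\tau=\big(\varepsilon S_A(U_\xi)+\sigma U_{\xi\tau}\big)_\xi,\qquad0<\xi<1/\ell,$$
where $S_A(p):=A^{1-m}p+\Psi(p)$. Norms of rescaled functions are taken on $(0,1/\ell)$.

*Step 1: the viscous part.* Let $\mathcal T(\tau)$ be the semigroup of $\sigma\partial_\xi^2$ with Neumann conditions. It is a contraction on $L^1$ and on $L^\infty$, and its norm from $L^1$ to $L^\infty$ is at most $C(\tau^{-1/2}+\ell)$.

Let $U^0$ solve $U^0_\tau+\mu\ell^2U^0=\sigma U^0_{\xi\xi}$ with the boundary values of $U$ and zero initial value. Then $|U^0|\le1$ and $U^0_\tau[0]=0$. The periodic solution with the same boundary values is
$$U^{\rm per}=\sum_{n\neq0}\hat g_ne^{in\tau}\frac{\sinh(\tilde\nu_n(1/\ell-\xi))}{\sinh(\tilde\nu_n/\ell)},\qquad\tilde\nu_n:=\sqrt{(in+\mu\ell^2)/\sigma}.$$
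Since $U^{\rm per}[0]$ vanishes at both ends,
$$U^0_\xi[\tau]=U^{\rm per}_\xi[\tau]-e^{-\mu\ell^2\tau}\mathcal T(\tau)U^{\rm per}_\xi[0].$$
For small $\ell$ we have $|U_\xi^{\rm per}|\le Ce^{-c\xi}$. Hence $\|U^0_\xi[\tau]\|_1+\|U^0_\xi[\tau]\|_\infty\le K$ for a constant $K$. Moreover, for fixed $\xi$ and uniformly in $\tau$,
$$|U^0_\xi-G_g|\le C\tau^{-1/2}+o(1)\qquad\text{as }\ell\to0.\tag{30}$$

*Step 2: the remainder.* Put
$$U^1:=U-U^0,\qquad z:=-\frac\varepsilon\sigma\int_0^\tau S_A(U_\xi)\,d\tau',\qquad P:=U^1_\xi-z.$$
Integrating the equation for $U^1$ in time gives $\sigma P_\xi=U^1_\tau+\mu\ell^2U^1$. Thus $P$ is continuous in time with values in $H^1$, and it solves the Neumann problem
$$P_\tau-\sigma P_{\xi\xi}=\frac\varepsilon\sigma S_A(U_\xi)-\mu\ell^2U^1_\xi,\qquad P[0]=0.\tag{31}$$
Also,
$$\sigma z_\tau=-\varepsilon S_A(U^0_\xi+P+z).\tag{32}$$

Fix $T>0$ and consider times $\tau\le T/\varepsilon$ up to which $\|P\|_\infty\le1$. The sign of the right side of (32) gives $|z|\le K+1$. Hence $|U_\xi|\le2K+2$ and $|S_A(U_\xi)|\le C|U_\xi|$. From (31) and (32),
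$$\|U^1_\xi[\tau]\|_1\le C\varepsilon\int_0^\tau\big(K+\|U^1_\xi\|_1\big)\,d\tau'.$$
By Gronwall's lemma, $\|U^1_\xi\|_1\le C_T$. Using (31) again, we get
$$\|P[\tau]\|_\infty\le C_T\,\varepsilon(\sqrt\tau+\ell\tau)\le C_T'(\sqrt\varepsilon+\ell).$$
For small $\varepsilon$ the right side is below $1/2$. By continuity, all these bounds then hold on the whole interval $[0,T/\varepsilon]$.

*Step 3: averaging.* Fix $\xi$. The functions $s\mapsto z(s/\varepsilon,\xi)$ are uniformly Lipschitz on $[0,T]$. By (30) and (32), they satisfy
$$\sigma\,\partial_sz=-\Psi\big(G_g(s/\varepsilon,\xi)+z\big)$$
up to an error that tends to zero in $L^1(0,T)$. Since $G_g$ is periodic, every uniform limit solves
$$\sigma\zeta_s=-\big\langle\Psi(G_g(\cdot,\xi)+\zeta)\big\rangle,\qquad\zeta(0,\xi)=0.$$
This problem has a unique solution, so $z(T/\varepsilon,\xi)\to\zeta(T,\xi)$. Bounded convergence gives, for every fixed $L$,
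$$U^1(T/\varepsilon,L)=\int_0^L(z+P)\,d\xi\to\int_0^L\zeta(T,\xi)\,d\xi.$$
As $T\to\infty$, $\zeta(T,\xi)$ moves monotonically from $0$ to $\mathcal M(G_g(\cdot,\xi))$. Since $|U^0|\le1$, letting $T\to\infty$ and then $L\to\infty$ proves (29).

*Step 4: the asymptotic gain.* If $m<3$, fix $r$ and let $A\to\infty$. If $m\ge3$, let $r\to0$ with $A=\ln(1/r)$. In both cases $\varepsilon\to0$.

Let $M>0$. By Lemma 4.3 and (29), some disturbance with $|d|\le r$ drives the string from rest to $\|u[t_*]\|_\infty>Mr$ at some time $t_*$. This holds for every $r$ if $m<3$, and for all sufficiently small $r$ if $m\ge3$. By Proposition 3.1, the same disturbance has this effect on every initial state in a neighborhood of rest in $W^{1,\infty}\times L^2$.

After time $t_*$, bring $d$ linearly to zero in unit time, wait until the state enters that neighborhood, and repeat. This gives $\gamma_\infty(r)\ge Mr$. ◁

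## 5. Illustration of the Theorem Statements

All the laws in the table satisfy (H), with $0<\delta\le1/2$, $0<\alpha\le1$ and $L>0$. The conclusions follow from (8) and hold for every $\sigma>0$, $\mu\ge0$ and $q\in[1,\infty]$.

| Stress law $S(p)$ | Gain $\gamma_q(r)$ |
|---|---|
| $p$ | comparable to $r$ |
| $bp-(b-a)p/\sqrt{1+p^2}$ | comparable to $r$ |
| $p+\delta\min(\lvert p\rvert,1)$ | finite, comparable to $r\sqrt{\ln(1/r)}$ as $r\to0$ |
| $p+\delta\lvert p\rvert/\ln^\alpha(e+\lvert p\rvert)$ | finite if and only if $\alpha>1/2$ |
| $p+\delta\lvert p\rvert$ | infinite for every $r>0$ |
| $p+\delta(p-L)^+$ | infinite for every $r>0$ |

The first row is the linear string, for which the sup-norm estimates of [7,8] require $2<2\mu\sigma+\sigma^2\pi^2$. The second is the transverse force in a string whose tension grows linearly with its stretch.

For the bimodular law in the fifth row,
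$$\Gamma(r,\Omega)=r\big(1+\delta\sqrt{2\ln\Omega}\big).$$
The rate of the disturbance must therefore appear in any estimate, although only through the square root of its logarithm.

The last law coincides with Hooke's law for all strains below $L$. However large $L$ and however small $\delta$ may be, the ISS estimate fails even for arbitrarily small disturbances acting on a string at rest. The linearized system satisfies that estimate, so there is no linearization principle for this property.

## 6. Concluding Remarks

Under Assumption (H), the asymptotic gain of a Kelvin-Voigt string is determined, up to constant factors, by a weighted square integral of the even part of the stress law. The damping coefficients affect only those factors. In particular, no increase of $\sigma$ or $\mu$ restores a finite gain when (4) fails.

The disturbances that cause unbounded displacements create arbitrarily large strains in thin layers. If a stress law is trusted only over a finite range of strains, the relevant statement is (8) with finite $\Omega$.

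We have not determined the optimal constants in (8), a criterion for laws whose slope has unbounded variation, or whether the gain of the power law is finite for $m\ge3$.
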